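# A Characterization of Labelled Binary Matroids with Mader's Min–Max Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the elements of a binary matroid be labelled by vectors over $GF(2)$, and call a circuit *nonzero* if its labels have nonzero sum. We compare the maximum size of an integral packing of nonzero circuits with the minimum cost of destroying them all, where an element may be deleted at its capacity and a cocycle at half its capacity, rounded down. We prove that the two numbers agree for all nonnegative integral capacities if and only if there is no $M(K_4)$-minor with four nonzero triangles. An equivalent condition is that every one-dimensional projection of the labelling has the max-flow min-cut property. The theorem contains the binary case of Seymour's max-flow min-cut theorem and Mader's theorem on edge-disjoint $T$-paths, both of which are used in the proof. It also determines when the corresponding formula holds for Steiner cuts and for cycles in graphs.

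*MSC subject classification.* Primary: 90C27, 05B35, 05C70.

*Key words.* Matroid port, binary matroid, regular matroid, min–max relation, $T$-path, Steiner cut.

## 1 Introduction

Let $\mathcal L$ be a clutter on a finite set $E$, and let $w\in\mathbb Z_+^E$ be a vector of *capacities*. A *packing* is a list of members of $\mathcal L$ that uses each element $e$ at most $w(e)$ times. The clutter is *Mengerian* if, for every $w$, the maximum size of a packing equals the minimum capacity of a set meeting all members. If $\ell$ is an element of a matroid $M$, the *$\ell$-port* of $M$ consists of the sets $C-\ell$, where $C$ is a circuit containing $\ell$. Undefined matroid terms follow Oxley [10].

**Theorem 1.1** (Seymour [13]) *The $\ell$-port of $M$ is Mengerian if and only if $\ell$ belongs to no minor of $M$ isomorphic to $U_{2,4}$ or $F_7^*$.*

Chen, Ding, and Zang [2] determined the ports for which this min–max relation survives the addition of box constraints. Both results exclude $U_{2,4}$, whose port is the edge set of a triangle. Yet this port does obey an exact min–max relation, namely that of matching theory. So does a much larger family of nonbinary ports.

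Let $T$ be a set of *terminals* in a graph $G$. A *$T$-path* is a path joining two distinct terminals. Consider a partition $\Pi$ of $V(G)$ with at most one terminal in each part. Let $\kappa(\Pi)$ be the number of edges joining two different terminal parts, plus the sum of $\lfloor|\delta(A)|/2\rfloor$ over the nonterminal parts $A$.

**Theorem 1.2** (Mader [8]; see also [7]) *The maximum number of edge-disjoint $T$-paths equals $\min_\Pi\kappa(\Pi)$. The minimum is attained by a partition in which no edge joins two different nonterminal parts.*

This paper places the two theorems in one setting and determines exactly when the resulting formula holds.

A *cycle* (*cocycle*) of a binary matroid is a disjoint union of circuits (cocircuits). A *labelled matroid* is a binary matroid $N$ on $E$ together with a linear map $\gamma$ from its cycle space to a vector space $\Gamma$ over $GF(2)$. Equivalently, the elements receive labels in $\Gamma$, and $\gamma(C)$ is the sum of the labels in $C$. A cycle $C$ is *nonzero* if $\gamma(C)\ne0$, and a set is *balanced* if it contains no nonzero cycle. The nonzero circuits always form a matroid port, which is in general nonbinary (Section 7.1).

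Let $\nu(N,w)$ be the maximum size of a packing of nonzero circuits. A *dismantling* of $N$ is a sequence of deletions that ends with a balanced matroid. Each step deletes from the current matroid either

- an element $e$, at cost $w(e)$; or
- a cocycle $W$, at cost $\lfloor w(W)/2\rfloor$.

Let $\sigma(N,w)$ be the minimum total cost of a dismantling.

Minors inherit labels as follows. If $I$ is independent, each cycle of $N/I\setminus J$ extends uniquely by elements of $I$ to a cycle of $N$, and takes the label of that cycle. A *nonzero $K_4$* is a minor isomorphic to $M(K_4)$ in which all four triangles are nonzero. A *projection* of $\gamma$ is a labelling $\chi\gamma$, where $\chi:\Gamma\to GF(2)$ is linear.

**Theorem 1.3** *The following are equivalent for every labelled binary matroid $N$.*

(i) *$\nu(N,w)=\sigma(N,w)$ for all $w\in\mathbb Z_+^E$.*

(ii) *For all $w\in\mathbb Z_+^E$,*
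$$\nu(N,w)=\min\Big\{w(U)+\sum_{i=1}^m\lfloor w(W_i)/2\rfloor\Big\},$$
*where the minimum is over all $U,W_1,\dots,W_m\subseteq E$ such that each nonzero circuit meets $U$ or has at least two elements in some $W_i$.*

(iii) *For every projection of the labelling, the clutter of nonzero circuits is Mengerian.*

(iv) *$N$ has no nonzero $K_4$.*

The implication (iii) ⇒ (i) says that, for binary matroids, Menger's relation in every projection forces Mader's relation for the whole labelling. When $\Gamma=GF(2)$, the equivalence of (iii) and (iv) is the binary case of Theorem 1.1. The $T$-path problem arises by identifying all terminals, so that one vertex meets every nonzero circuit.

A small instance outside both cases is a triangle with every edge tripled, unit capacities, and linearly independent labels. Here $\nu=4$. An optimal dismantling deletes the six edges at one vertex and then the other three. The last three edges form a cocycle only after the first step.

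Theorem 1.2 has been extended to group-labelled graphs by Chudnovsky et al. [3] and by Pap [11]. McCarty, McFarland, and Wollan [9] use Pap's theorem to pack edge-disjoint closed trails. In these results the paths or trails are attached to prescribed vertices, whereas Theorem 1.3 needs neither terminals nor a graph. For matroids, Seymour [15] studied multiflows with prescribed demands, and Ding and Zang [5] characterized when the clutter of all circuits is Mengerian. These two works concern relations without rounding terms.

From [2] we borrow the plan of contracting $\ell$, cutting the resulting matroid along 2-separations, and ending with regular matroids. The circuits that meet both sides of a separation are uncrossed much as they are there. Two further steps are needed. We show that in the 3-connected case the labels can be realized as terminals in a regular matroid. We then prove Mader's formula for regular matroids.

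Section 2 proves every implication except (iv) ⇒ (i). Section 3 contains the structural results, Section 4 treats regular matroids, and Section 5 treats 2-separations. The proof is completed in Section 6, and Section 7 gives applications.

We call $N$ *admissible* if it has no nonzero $K_4$, and we omit $w$ when it is understood. Every nonzero cycle contains a nonzero circuit, so packings may be formed from nonzero cycles. For vectors over $GF(2)$, $\langle S\rangle$ denotes the span of $S$. A *point* is a set consisting of one nonzero vector, and a *line* is a set of three distinct nonzero vectors with sum zero. When $i,j,k$ appear together as indices, $\{i,j,k\}=\{1,2,3\}$.

## 2 Necessity

Given a linear functional $\chi$ on $\Gamma$, let $M_\chi$ be the binary matroid on $E\cup\{\ell\}$ whose cycles are the cycles $C$ of $N$ with $\chi\gamma(C)=0$ and the sets $C\cup\{\ell\}$ with $\chi\gamma(C)=1$. Then $M_\chi/\ell=N$, and the $\ell$-port of $M_\chi$ consists of the nonzero circuits of the projection $\chi\gamma$.

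**Lemma 2.1** *Conditions (iii) and (iv) are equivalent. If they hold, no $M_\chi$ has an $F_7^*$-minor using $\ell$.*

*Proof.* Contracting an element of $F_7^*$ gives $M(K_4)$, and the four circuits through that element become the four triangles. These triangles span the cycle space. Hence $F_7^*$-minors of $M_\chi$ using $\ell$ correspond to nonzero $K_4$'s of $\chi\gamma$.

By Theorem 1.1, it remains to see that a nonzero $K_4$ of $\gamma$ stays nonzero in some projection. Its four triangle labels are nonzero and have sum zero, so no odd number of them has sum zero. Therefore some $\chi$ takes the value 1 on all four. ∎

*Proof of (i) ⇒ (ii) ⇒ (iv).* The minimum in (ii) is clearly at least $\nu$. It is at most $\sigma$, because the first step of a dismantling that meets a given circuit deletes either a single element or a cocycle containing at least two elements of that circuit. Thus $\nu\le\sigma$ always holds, and (i) implies (ii).

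Suppose $N/I\setminus J$ is a nonzero $K_4$. Put capacity 0 on $J$, capacity 4 on $I$, and capacity 1 on the six other elements. Any two nonempty cycles of $K_4$ intersect, so $\nu=1$.

A system in (ii) of value at most 1 uses no element of $I$. It must therefore account for all four triangles either by one element of $U$ or by at most three elements of one $W_i$. One edge lies in only two triangles. Three edges contain three pairs, each of which lies in at most one triangle. Hence (ii) fails. ∎

## 3 Matroid structure

### 3.1 Tools

We use three published results besides Theorems 1.1 and 1.2. The first appears in this form as Theorem 3.3 of [2].

**Theorem 3.1** (Tseng and Truemper [17]) *Let $M$ be binary, with no $F_7^*$-minor using $\ell$. If $M$ and $M/\ell$ are both 3-connected, then $M$ is regular or isomorphic to $F_7$.*

**Theorem 3.2** (Seymour [16]) *Any two elements of a 3-connected nonregular binary matroid lie together in a minor isomorphic to $F_7$, $F_7^*$, or $S_8$.*

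All we need about $S_8$ is that it is a single-element extension of $F_7^*$.

We state the decomposition of regular matroids for sets of nonzero vectors over $GF(2)$. Call $(S_1,S_2)$ a *regular pair* if both sets are regular, $Z=S_1\cap S_2$ is empty, a point, or a line, and $\langle S_1\rangle\cap\langle S_2\rangle=\langle Z\rangle$. A set $S$ *splits* if it is contained in the union of a regular pair that has the same span as $S$ and whose two members have smaller rank than $S$.

**Theorem 3.3** (Brylawski [1], Seymour [14]) *The union of a regular pair is regular. A regular set that does not split is graphic, cographic, or isomorphic to $R_{10}$.*

We also need two elementary lemmas.

**Lemma 3.1** *Let $\chi_1,\chi_2$ be nonzero linear functionals on the cycle space of a connected binary matroid. Then some circuit $C$ has $\chi_1(C)=\chi_2(C)=1$.*

*Proof.* Fix a basis, and give each nonbasic element $e$ the type $(\chi_1(C_e),\chi_2(C_e))$, where $C_e$ is its fundamental circuit. If type $(1,1)$ occurs, we are done. Otherwise both $(1,0)$ and $(0,1)$ occur.

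The bipartite fundamental graph is connected. Take a shortest path $e_0,f_1,e_1,\dots,f_m,e_m$ in it between these two types. The path is induced, and the inner $e_i$ have type $(0,0)$. Let $C$ be the symmetric difference of $C_{e_0},\dots,C_{e_m}$. Then both functionals equal 1 on $C$. Since $f_i\notin C$, a cycle contained in $C$ contains both or neither of $e_{i-1},e_i$. So $C$ is a circuit. ∎

In particular, the circuits through a given element span the cycle space of a connected binary matroid.

**Lemma 3.2** *Let $(N,w)$ and $(N',w')$ be labelled matroids with capacities. For each $f\in E(N')$, let $B_f\subseteq E(N)$ satisfy $w(B_f)\le w'(f)$. Suppose that, for every cycle $C$ of $N$, the set $\pi(C)=\{f:|C\cap B_f|\text{ is odd}\}$ is a cycle of $N'$, and is nonzero whenever $C$ is. Then $\sigma(N,w)\le\sigma(N',w')$.*

*Proof.* We imitate a dismantling of $N'$, making sure that $B_f$ has been deleted whenever $f$ has. Then $\pi(C)$ survives whenever $C$ does.

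If $f$ is deleted singly, delete the remaining elements of $B_f$ singly. If a cocycle $W'$ is deleted, first delete singly the remaining elements that lie in $B_f$ for at least two $f\in W'$. Then delete the set $W$ of remaining elements that lie in exactly one such $B_f$. Every surviving cycle $C$ has $|C\cap W|\equiv|\pi(C)\cap W'|\equiv0\pmod 2$, so $W$ is a cocycle. These steps cost at most $\lfloor w'(W')/2\rfloor$. At the end, no nonzero cycle survives. ∎

### 3.2 Integral lifts

Let $N$ be regular, represented by a totally unimodular matrix $A$ of full row rank, and put $F=\{y\in\mathbb Z^E:Ay=0\}$. Each circuit supports a $\{0,\pm1\}$-vector in $F$, unique up to sign. These *primitive vectors* generate $F$ (Tutte [18]).

A *lift* of $\chi$ is a homomorphism $g:F\to\mathbb Z$ such that
$$g(c)\in\{0,\pm1\}\quad\text{and}\quad g(c)\equiv\chi\gamma(\operatorname{supp}c)\pmod2$$
for every primitive vector $c$.

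If $M_\chi$ is regular, then $\chi$ has a lift. Indeed, contracting $\ell$ in a totally unimodular representation of $M_\chi$ gives one of $N$. After changing column signs, the latter has the same null space as $A$ [10]. The $\ell$-coordinate is then the required homomorphism.

If $N$ is connected, a lift is unique up to sign. For two lifts $g,g'$, the homomorphisms $(g+g')/2$ and $(g-g')/2$ take values in $\{0,\pm1\}$ on primitive vectors and are never both nonzero there. By Lemma 3.1, one of them vanishes.

**Lemma 3.3** *Let $N$ be admissible and loopless, of rank at least three, and with 3-connected simplification. Suppose that $N\setminus P$ is unbalanced for every parallel class $P$. Then $N$ is regular and every $\chi$ has a lift.*

*Proof.* A *transversal* is a restriction of $N$ containing one element of each parallel class. Let $S$ be a transversal, and form $M_\chi$ from $S$. This matroid has rank at least four. It is 3-connected unless $\ell$ is a coloop or is in series with another element. Theorem 3.1 therefore gives:

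(1) *Either this $M_\chi$ is regular, or $\chi\gamma$ is given on $S$ by labelling at most one element with 1.*

Suppose $N$ is not regular. We claim:

(2) *On a transversal, no projection is given by labelling exactly two elements $p,q$ with 1.*

Otherwise apply Theorem 3.2 to $p,q$. If the minor is $F_7$, delete the third point of the line through $p$ and $q$. Each of the four remaining lines contains exactly one of $p,q$, so we have a nonzero $K_4$.

In the other two cases there is an $F_7^*$-minor containing at least one of $p,q$. It is unbalanced, since $F_7^*$ has no cocircuit of size at most two. The seven nonzero functionals on its cycle space are its seven coordinate functionals. So its nonzero circuits are the circuits through one element, and contracting that element gives a nonzero $K_4$. This proves (2).

Fix a transversal $S$. By (1), every nonzero projection on $S$ is the coordinate functional of an element. By (2), applied to sums of projections, it is always the same element. We may thus choose the element labels so that at most one element of $S$ has a nonzero label. If two parallel classes of $N$ contain elements with nonzero labels, then some transversal has exactly two such elements. Choosing $\chi$ equal to 1 on both labels contradicts (2). So all nonzero labels lie in one parallel class, contrary to the hypothesis. Hence $N$ is regular.

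We construct lifts by induction on $|E|$, now using only that $N$ is regular, admissible, and loopless, with 3-connected simplification of rank at least three. If $N$ is simple, use (1), noting that a coordinate of $F$ lifts the corresponding coordinate functional. If $\{a,b\}$ is a circuit with $\chi\gamma(\{a,b\})=0$, a lift on $N\setminus b$ extends to $N$ by identifying $b$ with $a$.

We may therefore assume that $\{a,b\}$ is a parallel class with $\chi\gamma(\{a,b\})=1$. If $\chi\gamma$ vanishes on $N\setminus\{a,b\}$, it is the coordinate functional of $a$ or of $b$, and has a lift. Otherwise take lifts on $N\setminus a$ and $N\setminus b$. The matroid $N\setminus\{a,b\}$ is connected, so after a change of sign they agree on it. Their domains generate $F$, so together they define a homomorphism $g$ on $F$.

Only the circuit $\{a,b\}$ remains to be checked. Its primitive vector is the difference of two primitive vectors, one avoiding $a$ and the other avoiding $b$. Its value under $g$ is thus odd and at most 2 in absolute value, so it is $\pm1$. ∎

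### 3.3 Turning labels into terminals

A set $L$ of nonzero vectors is *round* if it is not the union of two subsets of smaller rank. Equivalently, it has no two disjoint cocircuits. Points, lines, and edge sets of complete graphs are round.

A *network* $(X,L)$ consists of a finite family $X$ of vectors over $GF(2)$, with capacities, and a round set $L$, such that $X\cup L$ is regular. It defines a labelled matroid on $X$. The cycles are the subsets of $X$ whose sum lies in $\langle L\rangle$, and the label of a cycle is its sum.

Call $\gamma$ *faithful* if it is surjective and its kernel is spanned by circuits. Any labelling can be replaced by a faithful one with the same nonzero circuits: divide the cycle space by the span of the zero circuits. This changes neither $\nu$, nor $\sigma$, nor admissibility.

**Lemma 3.4** *Let $N$ be connected and regular, with a faithful labelling for which every $\chi$ has a lift. Then $N$ is the labelled matroid of a network.*

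*Proof.* Let $k=\dim\Gamma$, and let $L$ be the set of labels of nonzero circuits. Then $L$ spans $\Gamma$. It is round by Lemma 3.1, since no two nonzero functionals have kernels that cover it.

Let $H$ be the lattice of homomorphisms $F\to\mathbb Z$ that vanish on the primitive vectors of all zero circuits. It contains every lift. Reduction modulo 2 embeds $H/2H$ in the dual of the cycle space. Faithfulness shows that the image lies in the dual of $\Gamma$, and the existence of lifts gives equality. So $H$ has rank $k$.

Choose primitive vectors $c_1,\dots,c_k$ whose labels form a basis of $\Gamma$. Lift the dual basis to $g_1,\dots,g_k$, with signs chosen so that $g_s(c_t)$ is 1 for $s=t$ and 0 otherwise. Every $g\in H$ equals $\sum_tg(c_t)g_t$, so $g_1,\dots,g_k$ is a lattice basis of $H$. Put $\rho=(g_1,\dots,g_k)$. Any other choice of $c_1,\dots,c_k$ changes $\rho$ by a unimodular transformation. It follows that:

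- If $k$ primitive vectors have independent labels, their $\rho$-images have determinant $\pm1$.
- If the label of a primitive vector $c$ lies in the span of the labels of $c_1,\dots,c_r$, then $g_t(c)=0$ for $t>r$. Thus primitive vectors with dependent labels have dependent $\rho$-images.

Hence any $k$ images of primitive vectors have determinant $0$ or $\pm1$.

Choose an integral matrix $G$ with $Gy=\rho(y)$ for all $y\in F$. Let $\Phi$ have one column for each label in $L$, namely the $\rho$-image of a primitive vector with that label. Consider
$$\begin{pmatrix}A&0\\ G&\Phi\end{pmatrix}.$$
A nonsingular maximal square submatrix contains the columns of a basis $B$ of $N$. Column operations replace each of its other columns $e\in E$ by $(0,\rho(c_e))^{\mathsf T}$, where $c_e$ is a primitive vector of the fundamental circuit of $e$ with respect to $B$. Its determinant is therefore $\pm1$. So the matrix reduces modulo 2 to a representation of a regular matroid. Its columns give the required network. ∎

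## 4 Regular matroids

In this section we prove $\nu=\sigma$ for networks. The induction also has to describe which demands can be routed between three terminals.

Let $(X,L)$ be a network in which $L=\{a_1,a_2,a_3\}$ is a line. Let $D$ be the set of $d\in\mathbb Z_+^3$ for which some packing has exactly $d_i$ cycles of label $a_i$, for each $i$. Put
$$\lambda_i=\max_{d\in D}(d_j+d_k),\qquad \mu=\max_{d\in D}(d_1+d_2+d_3)=\nu.$$
Note that $\lambda_i\le\mu$. A network is *tame* if $\nu=\sigma$ and, when $L$ is a line,
$$D=\{d\in\mathbb Z_+^3:\ d_j+d_k\le\lambda_i\ (i=1,2,3),\ \ d_1+d_2+d_3\le\mu\}.\tag{4.1}$$

Apply Theorem 1.1 to a network with $L=\{a\}$. A minimal set meeting every member of the port forms a cocircuit with $a$. So there is a linear functional $f$ with $f(a)=1$ whose support in $X$ has capacity $\nu$. In particular, networks with $|L|\le1$ are tame. If $L$ is a line, the same argument after contracting $a_i$ gives a functional $f_i$ with
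$$f_i(a_i)=0,\qquad f_i(a_j)=f_i(a_k)=1,\qquad w(\{x\in X:f_i(x)=1\})=\lambda_i.\tag{4.2}$$

**Theorem 4.1** *Every network is tame.*

We prove a form suited to induction. Let $S$ be a regular set of nonzero vectors. Networks $(X_1,Z_1),\dots,(X_m,Z_m)$ are *attached* to $S$ if each $Z_t\subseteq S$ is empty, a point, or a line, and
$$x_t\in\langle X_t\rangle\ (1\le t\le m),\quad \sum_tx_t\in\langle S\rangle\quad\Longrightarrow\quad x_t\in\langle Z_t\rangle\ (1\le t\le m).\tag{4.3}$$
Write $X$ for the disjoint union of the families $X_t$. By Theorem 3.3, $S\cup X$ is regular.

**Proposition 4.1** *If tame networks are attached to $S$ and $L\subseteq S$ is round, then $(X,L)$ is tame.*

Theorem 4.1 follows by attaching each nonzero element of a network to the point that it represents.

By (4.3), each cycle of $(X,L)$ meets $X_t$ in a cycle of $(X_t,Z_t)$. So the steps of a dismantling of $(X_t,Z_t)$ are legitimate steps in $(X,L)$. Attachments with $Z_t=\emptyset$ affect none of $\nu,\sigma,D$, and we discard them.

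**Lemma 4.1** *Proposition 4.1 holds when $S$ is graphic.*

*Proof.* Let $S$ be the edge set of a simple graph, with edge $uv$ represented by $u+v$. Roundness implies that $L$ is the edge set of a complete graph on a vertex set $T$. We may assume $|T|\ge3$.

Build a graph $G$ from the vertices of $S$ as follows.

- An attachment on a point $uv$, with packing number $q$, gives $q$ parallel edges $uv$.
- An attachment on a triangle $u_1u_2u_3$, where $a_i=u_ju_k$, gives a *gadget*. The gadget has new vertices $v_1,v_2,v_3$, with $\lambda_i$ parallel edges $u_iv_i$ for each $i$. It also has $\mu$ further vertices, called *centres*, each joined to $v_1,v_2,v_3$.

A path between vertices of $T$ traverses each gadget at most once. For a family of edge-disjoint paths, the numbers of traversals of the three kinds satisfy (4.1). Thus edge-disjoint $T$-paths in $G$ give a packing in $(X,L)$ with the corresponding labels. Conversely, every vector in (4.1) can be routed through the gadget. So a packing in $(X,L)$ gives edge-disjoint subgraphs of $G$ whose odd-degree vertices are specified by the labels.

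Let $\nu_G$ be the maximum number of edge-disjoint $T$-paths in $G$.

**Claim 1.** $\sigma(X,L)\le\nu_G$.

Take $\Pi$ with $\kappa(\Pi)=\nu_G$. Deleting an edge does not increase $\kappa$. Neither does *shortcutting* a path, that is, replacing it by an edge between its ends. It suffices to check this for two edges through three distinct parts. If the middle part is nonterminal, its term drops by one, which pays for any new edge between terminal parts. If the middle part is terminal, no term increases.

We process each gadget in turn. Let $A_i$ be the part containing $v_i$.

*Case 1: two of the $A_i$ are distinct terminal parts.* Each centre lies on a two-edge path between these parts. Shortcut these paths and then delete the gadget. This lowers $\kappa$ by at least $\mu$.

*Case 2: two of the $A_i$ coincide, and Case 1 does not apply.* Say $A_2=A_3=A$. Since $\lambda_1\le\mu$, the gadget contains edge-disjoint paths to $A$, with $\lambda_i$ of them starting at $u_i$ for each $i$. Shortcut them and delete the other gadget edges. The gadget becomes a *star*: a single vertex in $A$, joined to each $u_i$ by $\lambda_i$ edges.

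*Case 3: the $A_i$ are distinct and at most one is terminal.* Choose a terminal part $A$, equal to one of the $A_i$ if possible, and move all centres into $A$. Each centre previously contributed at least one edge to $\delta(A_i)$, for every nonterminal $A_i$. It now contributes exactly one such edge, and nothing to any other term. So $\kappa$ does not increase. Shortcutting again produces a star.

Let $G'$ be the resulting graph and $\Pi'$ its partition. Regard each bundle of parallel edges as one edge with a capacity. Delete the edges between terminal parts singly, and then delete successively what remains of $\delta(A)$ for each nonterminal part $A$. This dismantles the labelled matroid of $G'$ with terminals $T$, at cost at most $\kappa(\Pi')$.

In $(X,L)$, first dismantle each attachment from Case 1, at cost $\mu$. Apply Lemma 3.2 to what remains. For an edge arising from a point attachment, use the support of its functional $f$. For the $i$th edge of a star, use the support of $f_i$. By (4.2), the map $\pi$ preserves labels. The total cost is at most $\nu_G$, which proves Claim 1.

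It follows that $\nu(X,L)=\sigma(X,L)=\nu_G$.

**Claim 2.** *If $T=\{t_1,t_2,t_3\}$, then $(X,L)$ satisfies (4.1).*

Now let $\lambda_i$ and $\mu$ refer to $(X,L)$, with $a_i=t_jt_k$. Let $d$ belong to the right side of (4.1), and put $r_i=d_j+d_k$ and $q=d_1+d_2+d_3$. Add to $G$ new terminals $t_i'$, each joined to $t_i$ by $r_i$ edges. It suffices to find $q$ edge-disjoint paths between the new terminals. Such paths use all the new edges, so exactly $d_i$ of them join $t_j'$ to $t_k'$.

Every cut of $G$ separating $t_i$ from $t_j$ and $t_k$ has at least $\lambda_i\ge r_i$ edges. Together with $r_i\le r_j+r_k$, this shows that every cut separating $t_i'$ from $t_j'$ and $t_k'$ has at least $r_i$ edges.

Take an optimal partition as in Theorem 1.2, with terminal parts $A_i\ni t_i'$. If $t_i\in A_i$ for all $i$, then $\kappa\ge\nu_G\ge q$. Otherwise suppose $t_1\notin A_1$. Move $A_1-t_1'$ into $A_2$. A nonterminal part not containing $t_1$ now has neighbours only in $A_2\cup A_3$. Merge it with the one of these two parts to which it sends more edges. Neither operation increases $\kappa$. At most one nonterminal part remains, so
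$$2\kappa+1\ge\sum_i|\delta(A_i)|\ge r_1+r_2+r_3=2q.$$
Thus $\kappa\ge q$ in both cases, and Theorem 1.2 supplies the paths. ∎

**Lemma 4.2** *Proposition 4.1 holds when $L$ is a line, $S=M^*(G)$ for a 3-edge-connected graph $G$, and every line of $S$ is the star of a vertex of degree three.*

*Proof.* By Lemma 4.1, attachments on the same line can be merged into one tame attachment. An attachment on $L$ itself can be added at the end, again by Lemma 4.1. So assume that the lines involved are distinct, and call their vertices *special*. Let $z$ be the vertex of $L$.

Subdivide each edge of $G$ twice, which only creates parallel copies in $M^*(G)$. Each line now *owns* the three edges at its vertex. Each point attachment owns the middle edge of its subdivided edge. Let $s_i$ be the neighbour of $z$ along the copy of $a_i$.

Define a graph $H$ with edge lengths on the nonspecial vertices. It contains each edge of the subdivided graph that has no special end. The length of this edge is the sum of the packing numbers of the point attachments owning it. For each special vertex $v\ne z$, with neighbours $u_1,u_2,u_3$, the graph $H$ also has edges $u_ju_k$ of length $\lambda_i^v$. It is connected because $G-z$ is. Put
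$$h_i=\operatorname{dist}_H(s_j,s_k),\qquad b=\min\Big\{\mu^v+\sum_i\operatorname{dist}_H(s_i,u_i)\Big\}.$$
The minimum is over all special $v\ne z$ and all orderings of their neighbours. If there is no such $v$, put $b=\infty$.

**Claim 1.** $\lambda_i\le h_i$ *and* $\sigma(X,L)\le\min\{b,\lfloor(h_1+h_2+h_3)/2\rfloor\}$.

Let $C$ be a cycle of $(X,L)$. Express the sum of each $C\cap X_t$ using edges owned by that attachment, and express the sum of $C$ using edges at $z$. These edges add to zero, so their symmetric difference is a cut of the subdivided graph. The label of $C$ is $a_i$ exactly when this cut separates $s_i$ from both $s_j$ and $s_k$. It is zero exactly when the three vertices are on one side.

For nonspecial vertices $x,y$, take a shortest path between them in $H$. Form the symmetric difference $B_{xy}$ of the supports of the functionals $f$ and $f_i$ that account for its edge lengths. Then $w(B_{xy})\le\operatorname{dist}_H(x,y)$. Moreover, $|C\cap B_{xy}|$ is odd exactly when the cut of $C$ separates $x$ from $y$.

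The set $B_{s_js_k}$ meets every cycle of label $a_j$ or $a_k$, so $\lambda_i\le h_i$. Next apply Lemma 3.2 to the three sets $B_{s_js_k}$, taking for $N'$ three parallel elements with distinct labels and capacities $h_i$. This gives $\sigma\le\lfloor(h_1+h_2+h_3)/2\rfloor$.

Finally, delete the three sets $B_{s_iu_i}$. A surviving cycle is nonzero exactly when its part in the attachment at $v$ is nonzero. Dismantling that attachment gives $\sigma\le b$, which proves Claim 1.

**Claim 2.** *If $r\in\mathbb Z_+^3$ satisfies $r_j+r_k\le h_i$ for all $i$ and $r_1+r_2+r_3\le b$, then $r\in D$.*

Let $Y$ be the tree formed by three paths, called legs, of lengths $r_1,r_2,r_3$ starting at a vertex $o$. For nonspecial $x$, put
$$p_i(x)=\max\{0,r_i-\operatorname{dist}_H(s_i,x)\}.$$
If $i\ne j$ and $p_i(x),p_j(y)>0$, then $p_i(x)+p_j(y)\le\operatorname{dist}_H(x,y)$. In particular, at most one $p_i(x)$ is positive. Map $x$ to the vertex at that distance from $o$ on leg $i$, or to $o$ if none is positive. This map does not increase distances. Map $z$ to $o$, and map every other special vertex to the median of the images of its neighbours.

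Each edge of leg $i$ pulls back to a cut that contains $zs_i$ and no other edge at $z$. The number of these cuts containing a given edge is the distance in $Y$ between the images of its ends. So the point attachments can supply all the required copies of their edges.

At a special vertex $v\ne z$, each cut uses at most one edge. Let $d_i$ be the load on $vu_i$. Then $d_j+d_k\le\lambda_i^v$. If the images of the three neighbours lie on a path of $Y$, the total load is one of these pair sums, and so is at most $\mu^v$. Otherwise we may order the neighbours so that every $p_i(u_i)$ is positive. The total load is then
$$\sum_i\big(r_i-\operatorname{dist}_H(s_i,u_i)\big)\le\mu^v.$$
By tameness, the attachment at $v$ can supply these loads. Each cut from leg $i$, with $zs_i$ removed, has sum $a_i$. This proves Claim 2.

The numbers $(h_j+h_k-h_i)/2$ are nonnegative. If they are not integers, round one up and the other two down. The resulting vector satisfies the three pair inequalities and has total $\lfloor(h_1+h_2+h_3)/2\rfloor$. Decrease it, if necessary, to total $b$. The two claims now give $\nu=\sigma$. They also give (4.1), since $\lambda_i\le h_i$ and $\mu\le b$. ∎

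*Proof of Proposition 4.1.* We use induction on the rank of $S$, and may assume $|L|>1$.

Suppose $S$ splits. Enlarge it to the union of the regular pair $(S_1,S_2)$, and put $Z=S_1\cap S_2$. A round subset of this union is spanned by its intersection with one of $S_1,S_2$, and hence is contained in that member. Say $L\subseteq S_1$. By induction, the attachments on $S_2$ combine into one tame network with terminal set $Z$. This network and the other attachments satisfy (4.3) for $S_1$. A second use of induction completes this case.

Now suppose $S$ does not split. Lemma 4.1 covers the graphic case. The case $S=R_{10}$ cannot occur. Indeed, $R_{10}$ is not round, and its proper restrictions are cycle matroids of subgraphs of $K_{3,3}$, whose round subsets have at most one element.

It remains to consider $S=M^*(G)$, where $G$ is connected and hence 3-edge-connected. A 3-edge cut with a cycle on each side would split $S$. An acyclic side of a 3-edge cut is a single vertex, by counting degrees. Thus every line is the star of a vertex of degree three. If $L$ has rank two, Lemma 4.2 applies.

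Let $L$ have rank at least three, and let $H$ be obtained from $G$ by contracting all edges outside $L$. By roundness, $H$ has no two edge-disjoint cycles. In particular, it is loopless.

The graph $H$ is also cubic. To see this, suppose $v$ has degree at least four. If $H-v$ is disconnected, two of its components give edge-disjoint cycles through $v$. Otherwise the other ends of four edges at $v$ can be paired by edge-disjoint paths in $H-v$, with the same conclusion.

Each vertex $v$ of $H$ therefore corresponds to one side of a 3-edge cut of $G$. The other side contains a cycle, because $H-v$ has cyclomatic number $r(L)-2\ge1$. So the first side is a single loopless vertex. No edge was contracted, and $S=L$. By (4.3), the labelled matroid of $(X,L)$ is then the direct sum of those of the attachments. Hence $\nu=\sigma$. ∎

## 5 Flows across 2-separations

Throughout this section, $N$ is connected and admissible, element labels are fixed, and $(X_1,X_2)$ is a partition of $E$ with
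$$r(X_1)+r(X_2)=r(N)+1.$$
Let $N_i$ be the connected matroid on $X_i\cup\{p\}$ induced by this separation. If $|X_i|=1$, it is a two-element circuit. A *path* of $X_i$ is a set $P\subseteq X_i$ for which $P\cup\{p\}$ is a cycle of $N_i$. A cycle of $N$ consists of a cycle from each side or a path from each side.

Let $\Lambda_i$ be the set of labels of minimal paths of $X_i$. The circuits through $p$ span the cycle space of $N_i$. Hence $X_i$ is balanced exactly when $|\Lambda_i|=1$. If $\Lambda_i=\{h,h'\}$, then every path of $X_i$ has label $h$ or $h'$, and every cycle of $X_i$ has label $0$ or $h+h'$.

For a side $X=X_i$ and distinct labels $g_1,\dots,g_t$, let $X[g_1{:}s_1,\dots,g_t{:}s_t]$ be obtained from $N_i$ by replacing $p$ with parallel elements having these labels and capacities $s_1,\dots,s_t$. We omit capacities when they are irrelevant. Call this matroid a *completion* of $X$ if all its new labels belong to $\Lambda_{3-i}$.

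Every completion is admissible. For $t=1$, it is a labelled minor of $N$. In general, an $M(K_4)$-minor keeps or contracts at most one of the new parallel elements.

**Lemma 5.1** *Suppose $X_2$ is balanced. If every completion of $X_1$ satisfies $\nu=\sigma$, then so does $N$.*

*Proof.* Let $\Lambda_2=\{g\}$. If $\Lambda_1=\{g\}$, then $N$ is balanced. Otherwise choose $h\in\Lambda_1-g$. The nonzero circuits of the admissible matroid $X_2[h]$ are exactly the circuits through $p$. By Theorem 1.1, the maximum number $d$ of paths that can be packed in $X_2$ equals $w(B)$ for some cocircuit $B\cup\{p\}$ of $N_2$. Substituting these paths for $p$, and applying Lemma 3.2 with $B_p=B$, gives
$$\nu(N)\ge\nu(X_1[g{:}d])=\sigma(X_1[g{:}d])\ge\sigma(N).\qquad∎$$

### 5.1 Parameters of a side

From now on both sides are unbalanced, and we assume that each side by itself satisfies $\nu=\sigma$. Fix a side $X$ and write $n=\nu(X)$.

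A *flow* in $X$ is a list of nonzero cycles and paths that respects the capacities. The paths of a flow with $n$ cycles are called *free*. They all have the same label, since two paths with different labels could be replaced by their symmetric difference. They can also be replaced by minimal paths of that label, since any cycle inside a free path is zero.

Let $d$ be the maximum number of free paths in a flow. Let $d(h)$ be the maximum number when their label must differ from $h$. Define two further parameters.

- For $h\in\Gamma$, let $\alpha(h)$ be the minimum cost of a dismantling of $X[h]$ that does not delete $p$.
- Consider dismantlings that delete $p$ as part of a cocycle $W$. Let $\beta$ be the minimum of $w(W-p)$ plus twice the cost of the other steps.

No path survives the deletion of such a cocycle $W$, so $\beta$ does not depend on the label of $p$.

In a flow with $c$ cycles and $s$ paths, we have $2c+s\le\beta$. If all its paths have labels different from $h$, we also have $c+s\le\alpha(h)$. Both inequalities follow from $\nu\le\sigma$; for the first, give $p$ capacity $s$ and a new independent label. In particular,
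$$\alpha(h)\ge n+d(h),\qquad\beta\ge2n+d.\tag{5.1}$$

Conversely,
$$\beta\le2n+1\quad\text{or}\quad\alpha(g)=n\text{ for some }g\in\Gamma.\tag{5.2}$$
To see this, follow an optimal dismantling of $X$ with $p$ present. If some cocycle step requires the addition of $p$, the first alternative holds. Otherwise the surviving paths have a common label $g$, and the second holds.

Next, with $s=s_1+\dots+s_t$,
$$\sigma(X[g_1{:}s_1,\dots,g_t{:}s_t])\ge\min\Big\{n+s,\ \Big\lfloor\frac{\beta+s}{2}\Big\rfloor,\ \min_u\big(\alpha(g_u)+s-s_u\big)\Big\}.\tag{5.3}$$
Indeed, a cocycle contains all or none of the remaining parallel copies of $p$, and at most one copy survives a dismantling. The three terms correspond to deleting all copies singly, deleting some in a cocycle, and keeping one.

Use subscripts to distinguish the two sides. Their dismantlings combine to give
$$\sigma(N)\le\alpha_1(g)+\alpha_2(g)\quad(g\in\Gamma),\qquad \sigma(N)\le\Big\lfloor\frac{\beta_1+\beta_2}{2}\Big\rfloor.\tag{5.4}$$
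For the first bound, concatenate the two dismantlings; all surviving paths have label $g$. For the second, perform the steps preceding the distinguished cocycles $W_1,W_2$, then delete the cocycle $(W_1\cup W_2)-p$, and finish each side separately.

### 5.2 Composition

Call a side *tight* if $\beta=2n+d$.

**Lemma 5.2** *Suppose both sides are tight, and every completion with one new element satisfies $\nu=\sigma$. Then so does $N$.*

*Proof.* Assume $d_1\ge d_2$ and $\nu(N)<\sigma(N)$. By (5.4),
$$n_1+n_2\le\nu(N)<n_1+n_2+\lfloor(d_1+d_2)/2\rfloor,\tag{5.5}$$
so $d_1+d_2\ge2$. Let $g\in\Lambda_1$ be the label of a family of $d_1$ free paths of $X_1$. Substituting them for $p$ gives
$$\nu(N)\ge n_1+\nu(X_2[g{:}d_1]).$$
By (5.3) and (5.5), it follows that $\nu(N)\ge n_1+\alpha_2(g)$. Hence $\alpha_1(g)>n_1$, by (5.4). For $g'\ne g$, (5.1) also gives $\alpha_1(g')>n_1$. Now (5.2) forces $d_1=d_2=1$, and (5.5) gives $\nu(N)=n_1+n_2$.

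Thus a free path of $X_1$ and a free path of $X_2$ never have different labels. All free paths of both sides have label $g$. In particular, $g\in\Lambda_2$ and $\nu(X_1[g{:}1])=n_1$. But every term in (5.3) for this completion exceeds $n_1$, a contradiction. ∎

**Lemma 5.3** *Suppose $X_1$ is not tight and all its completions satisfy $\nu=\sigma$. Then $\Lambda_2$ has exactly two members, and they can be named $h,h'$ so that $\alpha_1(h)=n_1$ and $\alpha_1(h')\le n_1+d_1$.*

*Proof.* We omit the subscript 1. For $g\in\Lambda_2$, the definition of $d(g)$ gives
$$\nu(X[g{:}d(g)+1])\le n+d(g).$$
Since $\beta\ge2n+d+1$, the first two terms of (5.3) exceed this number. Therefore
$$\alpha(g)=n+d(g)\le n+d\qquad(g\in\Lambda_2).\tag{5.6}$$

We claim that every flow with $c$ cycles and $s$ paths satisfies $2c+s\le2n+d$. Replacing two paths of different labels by their symmetric difference preserves $2c+s$, so assume that all paths have the same label. Some $g\in\Lambda_2$ differs from that label. Then $c+s\le n+d$ by (5.6), and adding $c\le n$ proves the claim.

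Consider a completion whose new elements have total capacity $s$. Each nonzero circuit is a circuit of $X$, a path together with one new element, or a pair of new elements. The claim therefore bounds its packing number by $\lfloor(2n+d+s)/2\rfloor$. Take $s$ large, with $d+s$ odd. This bound is then smaller than the first two terms of (5.3).

If $|\Lambda_2|\ge3$, divide $s$ as equally as possible among three labels. The last term of (5.3) is then at least $2s/3-1$, which also exceeds the bound. This is impossible, so $|\Lambda_2|=2$.

Now divide $s$ as equally as possible between these two labels. For one of them, say $h$, we obtain
$$\alpha(h)\le n+\lfloor d/2\rfloor.$$
If $d=0$, we are done. If $d>0$, then $d(h)<d$, so some free path has label $h$. Since $\beta\ge2n+2$, (5.2) gives $\alpha(g)=n$ for some $g$. By (5.1), this $g$ must be $h$. ∎

**Lemma 5.4** *If every completion of either side satisfies $\nu=\sigma$, then so does $N$.*

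*Proof.* By Lemma 5.2 and symmetry, assume that $X_1$ is not tight. Take $h,h'$ from Lemma 5.3.

Choose distinct $g,g'\in\Lambda_1$ and a functional $\chi$ with $\chi(g+g')=\chi(h+h')=1$. The $\chi$-projections of $X_2[g]$ and $X_2[g']$ have the same nonzero circuits as $X_2[h]$ and $X_2[h']$, in some order. By Lemma 2.1, these two clutters are Mengerian, and so is the clutter of $X_2$.

The matroid $X_2[h{:}d_2+1]$ has packing number at most $n_2+d_2$. A minimum set meeting its nonzero circuits cannot contain $p$. Hence $\alpha_2(h)\le n_2+d_2$. Also, a set of capacity $n_2$ meets all nonzero circuits of $X_2$, and the paths avoiding it have a common label. Thus $\alpha_2(h)=n_2$ or $\alpha_2(h')=n_2$.

In the first case, (5.4) gives $\sigma(N)\le n_1+n_2\le\nu(N)$. In the second case, all free paths of $X_1$ have label $h$ and all free paths of $X_2$ have label $h'$. Pairing them yields
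$$\nu(N)\ge n_1+n_2+\min\{d_1,d_2\}.$$
Applying (5.4) with $h$ and with $h'$ bounds $\sigma(N)$ by the same number. ∎

## 6 Proving the main result

We first dispose of small ranks.

**Lemma 6.1** *Every labelled binary matroid of rank at most two satisfies $\nu=\sigma$.*

*Proof.* Since $\nu$ and $\sigma$ are additive over components, assume that $N$ is connected. A single loop is trivial. Make the labelling faithful.

Suppose $N$ has rank one, or has rank two and a balanced parallel class. Each $M_\chi$ then has rank at most three and at most six distinct points, so it is regular. Lemma 3.4 and Theorem 4.1 apply.

Otherwise $N$ consists of three unbalanced parallel classes $P_1,P_2,P_3$. Put $X_1=P_1\cup P_2$ and $X_2=P_3$. The preceding paragraph covers both sides and all their completions with one new element. By Lemma 5.2, it suffices to show that both sides are tight.

Put $q_i=w(P_i)-2\nu(P_i)$. The side $X_2$ has $q_3$ free paths and satisfies $\beta_2\le w(P_3)=2n_2+q_3$. So it is tight.

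For $X_1$, assume $q_1\le q_2$. There are $q_1$ free paths. Deleting the cocycle $P_1\cup\{p\}$ and then dismantling $P_2$ gives
$$\beta_1\le w(P_1)+2\nu(P_2)=2n_1+q_1.$$
So $X_1$ is tight as well. ∎

*Proof of Theorem 1.3.* By Section 2, only (iv) ⇒ (i) remains. We use induction on the rank. We may assume that $N$ is connected, that its rank is at least three, and that its labelling is faithful. Consider partitions $(X_1,X_2)$ with $r(X_1)+r(X_2)=r(N)+1$.

Suppose some such partition has $X_2$ balanced and $r(X_2)\ge2$. Every completion of $X_1$ is admissible and has smaller rank than $N$. Induction and Lemma 5.1 give the result.

If there is no such partition, suppose one has $r(X_1),r(X_2)\ge2$. Both sides are then unbalanced. They and all their completions are admissible and have smaller rank than $N$. Induction and Lemma 5.4 give the result.

In the remaining case, the simplification of $N$ is 3-connected, and $N\setminus P$ is unbalanced for each parallel class $P$. By Lemmas 3.3 and 3.4, $N$ is the labelled matroid of a network. Theorem 4.1 gives $\nu=\sigma$. ∎

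## 7 Applications

### 7.1 Nonbinary ports

Let $M$ be representable over a field of characteristic two, and let $\ell$ be a nonloop element such that $N=M/\ell$ is binary. Binary matroids are uniquely representable over such a field [10]. So $M$ has a representation
$$\begin{pmatrix}A&0\\ x&1\end{pmatrix},$$
where $A$ is a $0$–$1$ matrix representing $N$ and the last column is $\ell$. Regard the entries of $x$ as labels in the additive group of the field. The $\ell$-port of $M$ is then the clutter of nonzero circuits. Conversely, every labelled binary matroid arises in this way.

**Corollary 7.1** *For $M$ and $\ell$ as above, the $\ell$-port satisfies the formula in Theorem 1.3(ii) for all capacities if and only if $M$ has no minor $M'$ using $\ell$ such that $M'/\ell\cong M(K_4)$ and all four triangles of $M'/\ell$ are independent in $M'$.*

The port of $U_{2,4}$ belongs to this class and satisfies the formula. It corresponds to three parallel elements with distinct labels.

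### 7.2 Half-integrality

**Corollary 7.2** *Let $A$ be the incidence matrix of the nonzero circuits of a labelled binary matroid with no nonzero $K_4$. For every $w\in\mathbb Z_+^E$, both problems*
$$\min\{w^{\mathsf T}x:Ax\ge\mathbf1,\ x\ge0\}=\max\{\mathbf1^{\mathsf T}y:A^{\mathsf T}y\le w,\ y\ge0\}$$
*have half-integral optimal solutions.*

*Proof.* Apply Theorem 1.3 to $2w$. Give the value 1 to elements deleted singly in an optimal dismantling, the value $1/2$ to elements deleted in cocycles, and the value 0 to all others. This is a feasible $x$ of value $\sigma(N,2w)/2$. Halving a maximum packing for $2w$ gives a feasible $y$ of the same value. ∎

### 7.3 Cycles in graphs

For a graphic matroid, a dismantling deletes edges at their full capacity and cuts at half their capacity, rounded down.

**Corollary 7.3** *Let the edges of a graph be labelled by vectors over $GF(2)$. The maximum size of a packing of nonzero cycles equals the minimum cost of a dismantling, for all capacities, if and only if the labelled graph has no $K_4$-minor with four nonzero triangles.*

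For one-dimensional labels, this is the excluded-minor condition for odd cycles in signed graphs; compare Corollary 7.1 of [2]. It holds for every labelling of a series-parallel graph. Taking linearly independent labels shows that the formula for packing *all* cycles holds for all capacities exactly when the graph has no $K_4$-minor.

### 7.4 Steiner cuts

Let $G$ be a connected graph with prescribed vertex pairs $\{s_1,t_1\},\dots,\{s_m,t_m\}$. A *demand cut* is a cut separating at least one pair. Label each cut by the vector in $GF(2)^m$ that records which pairs it separates. This is a linear labelling of the cycle space of $M^*(G)$.

A dismantling now contracts an edge at cost $w(e)$, or an even subgraph $W$ of the current graph at cost $\lfloor w(W)/2\rfloor$. It ends when every prescribed pair has been identified.

**Corollary 7.4** *The following are equivalent.*

(i) *For all $w\in\mathbb Z_+^{E(G)}$, the maximum size of a packing of demand cuts equals the minimum cost of such a sequence of contractions.*

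(ii) *There is no partition of $V(G)$ into four connected, pairwise adjacent sets, each of which separates a prescribed pair.*

*Proof.* The $M(K_4)$-minors of $M^*(G)$ correspond to partitions into four connected, pairwise adjacent sets. Their triangles correspond to the four cuts around these sets. Apply Theorem 1.3. ∎

If all pairs within a terminal set $T$ are prescribed, the demand cuts are the Steiner cuts. Condition (ii) then excludes a $K_4$-minor with a terminal in every branch set. This is the class for which Groenland, Nederlof, and Koana [6] solve the Steiner tree problem in polynomial time. It contains all instances with three terminals, all series-parallel graphs, and all planar graphs with the terminals on one face.

Conforti and Kaibel [4] described the Steiner cut dominant of an arbitrary graph with at most five terminals. Under the excluded-minor condition, Corollaries 7.2 and 7.4 give half-integrality of the cut relaxation and an exact integral packing formula for any number of terminals.

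## References

[1] T. Brylawski, Modular constructions for combinatorial geometries, *Transactions of the American Mathematical Society* **203** (1975) 1–44.

[2] X. Chen, G. Ding, and W. Zang, A characterization of box-Mengerian matroid ports, *Mathematics of Operations Research* **33** (2008) 497–512.

[3] M. Chudnovsky, J. Geelen, B. Gerards, L. Goddyn, M. Lohman, and P. Seymour, Packing non-zero $A$-paths in group-labelled graphs, *Combinatorica* **26** (2006) 521–532.

[4] M. Conforti and V. Kaibel, Steiner cut dominants, arXiv:2209.14802.

[5] G. Ding and W. Zang, Packing circuits in matroids, *Mathematical Programming* **119** (2009) 137–168.

[6] C. Groenland, J. Nederlof, and T. Koana, A polynomial time algorithm for Steiner tree when terminals avoid a $K_4$-minor, arXiv:2410.06793.

[7] S. Iwata and Y. Yokoi, Finding maximum edge-disjoint paths between multiple terminals, arXiv:1909.07919.

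[8] W. Mader, Über die Maximalzahl kantendisjunkter $A$-Wege, *Archiv der Mathematik* **30** (1978) 325–336.

[9] R. McCarty, C. McFarland, and P. Wollan, The structure of group-labeled graphs forbidding an immersion, arXiv:2603.08820.

[10] J. Oxley, *Matroid Theory*, second edition, Oxford University Press, 2011.

[11] G. Pap, Packing non-returning $A$-paths, *Combinatorica* **27** (2007) 247–251.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[13] P.D. Seymour, The matroids with the max-flow min-cut property, *Journal of Combinatorial Theory Series B* **23** (1977) 189–222.

[14] P.D. Seymour, Decomposition of regular matroids, *Journal of Combinatorial Theory Series B* **28** (1980) 305–359.

[15] P.D. Seymour, Matroids and multicommodity flows, *European Journal of Combinatorics* **2** (1981) 257–290.

[16] P.D. Seymour, Minors of 3-connected matroids, *European Journal of Combinatorics* **6** (1985) 375–382.

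[17] F.T. Tseng and K. Truemper, A decomposition of the matroids with the max-flow min-cut property, *Discrete Applied Mathematics* **15** (1986) 329–364.

[18] W.T. Tutte, A class of abelian groups, *Canadian Journal of Mathematics* **8** (1956) 13–28.
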